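# A TWO-THIRDS LAW FOR THE INVERSE SCALE SPACE METHOD WITH NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy can be lost by stopping the inverse scale space flow early instead of solving the corresponding variational problem. Errors are measured in the data space, and the risk is the worst case over Gaussian noise levels up to a bound $\sigma$. Both methods are optimally tuned, and the flow is stopped at a time drawn uniformly from an interval $[T/2,T]$.

For $\ell^1$-regularization with $n$ unknowns, the risk of the flow is at most $C(\log n)^{2/3}$ times the variational risk, for every matrix and every signal. This order is attained by matrices with normalized columns and 5-sparse signals, whatever stopping rule is used. For general convex regularization with $m$ measurements and variational risk at least of order $\sigma^2$, the sharp factor is $m^{1/3}$. Both upper bounds follow from one dimension-free inequality.

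## 1. INTRODUCTION

In compressed sensing and in inverse problems one has to reconstruct a vector $\hat u\in\mathbb R^n$ from data

$$f=g+w,\qquad g=A\hat u, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $w$ is noise. A convex functional $J$, such as the $\ell^1$-norm, can be used for this in two ways. One may compute a minimizer $u_\alpha$ of

$$\tfrac12\|Au-f\|^2+\alpha J(u), \tag{1.2}$$

or one may stop the *inverse scale space flow*

$$\partial_tp(t)=A^T(f-Au(t)),\qquad p(t)\in\partial J(u(t)),\qquad p(0)=0, \tag{1.3}$$

at a finite time. This flow is the continuous limit of the Bregman iteration (cf. [7, 10]).

For $J=\|\cdot\|_1$, Burger, Möller, Benning and Osher [8] showed that (1.3) can be solved exactly by a sequence of sign-constrained least-squares problems, the adaptive inverse scale space method (aISS). They gave a similar algorithm for (1.2) and tried both on noisy data with a very ill-conditioned matrix. The aISS iterates are free of shrinkage, which can be a large advantage. On the other hand, they depend on all the noise that the dual variable has accumulated. We therefore ask how much worse than (1.2) the flow can be on one and the same problem.

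As usual in regularization theory, we regard the noise level $\sigma$ as an upper bound, so that a parameter has to serve all smaller levels too. Let $w=s\sigma\zeta$, where $\zeta$ is a standard Gaussian vector and $0\le s\le1$. Let $U$ be uniform on $[1/2,1]$ and independent of $\zeta$. We compare the risks

$$\mathcal R_{\rm var}=\inf_{\alpha>0}\sup_{s}\mathbb E\|Au_\alpha-g\|^2,\qquad \mathcal R_{\rm iss}=\inf_{T\ge0}\sup_{s}\mathbb E\|Au(UT)-g\|^2. \tag{1.4}$$

For $J=\|\cdot\|_1$ and $n\ge2$ we shall prove

$$\mathcal R_{\rm iss}\le C(\log n)^{2/3}\,\mathcal R_{\rm var} \tag{1.5}$$

without any condition on $A$ or $\hat u$, and we show that the order $(\log n)^{2/3}$ is optimal. In the opposite direction, $\mathcal R_{\rm var}/\mathcal R_{\rm iss}$ can be of order $n$.

The closest earlier comparison concerns quadratic $J$, where both methods are linear. There Ali, Kolter and Tibshirani [1] proved by spectral calculus that the risk of the flow is at most $1.69$ times that of (1.2). Our examples show that no such constant exists for the $\ell^1$-norm. For nonsmooth $J$, error estimates for the flow are known under source conditions [2, 9]. Osher, Ruan, Xiong, Yao and Yin [11] proved sign consistency and minimax rates for the $\ell^1$-flow under an irrepresentable condition. They also studied its time average, which coincides with the solution of (1.2) in special situations (see also [6]).

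For mirror descent, Wegel, Kur and Rebeschini [14] compare early stopping with constrained least squares in the worst case over a convex body. Paik, Zhou, Telgarsky and Tibshirani [12] derive matching upper bounds for implicit and explicit regularization. In contrast to these results, (1.5) compares the actual risks for each individual signal.

Our proof starts from the observation that by time $t$ the dual variable has absorbed only the fraction $\alpha t$ of the noise seen by (1.2). We therefore compare it with the variational solution at a slightly larger fraction $\alpha t+\delta$. The exponent $2/3$ results from optimizing $\delta$.

Section 2 carries this out for general convex functionals and arbitrary noise. Section 3 specializes to Gaussian noise and proves (1.5). The lower bounds are in Section 4. Throughout, $c$ and $C$ denote positive absolute constants.

## 2. ERROR ESTIMATES FOR INVERSE SCALE SPACE METHODS

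Let $J:\mathbb R^n\to[0,\infty]$ be convex and lower semicontinuous with $J(0)=0$, and put $h(q)=J^*(A^Tq)$. Then $h\ge h(0)=0$. As in [8], we write $p=A^Tq$ and pass to the dual flow

$$\partial_tq(t)=f-v(t),\qquad v(t)\in\partial h(q(t)),\qquad q(0)=0. \tag{2.1}$$

We use the following facts from [5, Theorems 3.1, 3.2 and Lemma 3.3]. There is a unique Lipschitz solution $q$. Its right derivative, denoted by $\partial_tq$ or $\dot q$, exists for every $t\ge0$, and $v(t)$ is the point of $\partial h(q(t))$ closest to $f$. The function $h(q(t))$ is absolutely continuous with derivative $\langle v,\dot q\rangle$. Finally,

$$\|\dot q(t)\|\le\|f-\tilde v\|+\|\tilde q\|/t\qquad\text{whenever }\tilde v\in\partial h(\tilde q). \tag{2.2}$$

The dual form of (1.2) is

$$\alpha q_\alpha=f-v_\alpha,\qquad v_\alpha\in\partial h(q_\alpha). \tag{2.3}$$

It has a unique solution, and $v_\alpha=v_\alpha(f)$ is nonexpansive in $f$. Every minimizer of (1.2) satisfies $Au_\alpha=v_\alpha$. Every right-continuous solution of (1.3), in particular the one computed by aISS, satisfies $Au(t)=v(t)$. We therefore read (1.4) in terms of $v_\alpha$ and $v$, which always exist. We also consider the mean path $\bar v(T)=\int_0^1v(sT)\,ds$.

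### 2.1. Comparison with the variational method.

**Theorem 1.** *Let $g\in\mathbb R^m$ and $\alpha>0$, and let $w$ be a deterministic or random vector with $\mathbb E\|w\|^2<\infty$. Put*

$$R=\sup_{0\le s\le1}\mathbb E\|v_\alpha(g+sw)-g\|^2,\qquad D=\mathbb E\langle w,v_\alpha(g+w)-v_\alpha(g)\rangle .$$

*Then $D\geq 0$, and for $T=1/(2\alpha)$ the flow with data $f=g+w$ satisfies*

$$\frac2T\int_{T/2}^T\mathbb E\|v(t)-g\|^2\,dt\le C\,R^{1/3}(R+D)^{2/3}, \tag{2.4}$$

$$\mathbb E\|\bar v(T)-g\|^2\le C\,R^{2/3}(R+D)^{1/3}. \tag{2.5}$$

The proof uses a time-weighted energy plus a squared distance, a classical device for gradient flows [5]. The new ingredient is the moving comparison point.

*Proof.* Replacing $J$ by $\alpha J$ rescales time, so we may assume $\alpha=1$ and $T=1/2$. We fix $w$ and take expectations only in the last step. Let $H(q)=h(q)-\langle g,q\rangle$.

*First step: the variational solutions.* Put $\varepsilon(s)=v_1(g+sw)-g$ and $b=\varepsilon(0)$. By (2.3) we have $\varepsilon(s)\in\partial H(sw-\varepsilon(s))$. Hence $sw-\varepsilon(s)$ is the minimizer in

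$$\phi(s)=\min_q\Big\{H(q)+\tfrac12\|q-sw\|^2\Big\}.$$

This is a Moreau envelope restricted to a line. It is therefore convex and continuously differentiable, with $\phi'(s)=\langle w,\varepsilon(s)\rangle$. Thus $\Delta=\phi'(1)-\phi'(0)$ is nonnegative, and $\mathbb E\Delta=D$. Monotonicity of $\partial H$ gives

$$\|\varepsilon(s)-b\|^2\le s\langle w,\varepsilon(s)-b\rangle\le s\Delta,\qquad 0\le s\le1. \tag{2.6}$$

*Second step: a differential inequality.* Put

$$\xi=v-g\in\partial H(q),\qquad x=tw-q,\qquad \Gamma(t)=H(q(t))-\phi(t).$$

Then $\dot x=\xi$ and $x(0)=0$. The definition of $\phi$ and the chain rule yield

$$\Gamma\ge-\tfrac12\|x\|^2,\qquad \dot\Gamma=\langle\xi,w\rangle-\|\xi\|^2-\phi'(t). \tag{2.7}$$

Fix $0<\delta\le1/4$. For $0<t\le1/2$ let $\theta=\min\{t,\delta\}$ and $s=t+\theta$. Convexity of $\phi$ and of $H$ gives

$$\phi(t)+\theta\phi'(s)\ge\phi(s)\ge H(sw-\varepsilon(s))\ge H(q)+\theta\langle\xi,w\rangle+\langle\xi,x-\varepsilon(s)\rangle .$$

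We eliminate $\langle\xi,w\rangle$ by (2.7) and find

$$\theta\dot\Gamma+\Gamma+\theta\|\xi\|^2+\langle\xi,x-b\rangle\le\theta\big(\phi'(s)-\phi'(t)\big)+\langle\xi,\varepsilon(s)-b\rangle .$$

Since $\dot\theta\in\{0,1\}$, we have $(\dot\theta-1)\Gamma\le\frac12\|x\|^2$. Applying Young's inequality to the last term above, we obtain for almost every $t$

$$\frac d{dt}\Big(\theta\Gamma+\tfrac12\|x-b\|^2\Big)+\frac\theta2\|\xi\|^2\le\tfrac12\|x\|^2+F, \tag{2.8}$$

where

$$F=\theta\big(\phi'(t+\theta)-\phi'(t)\big)+\frac{\|\varepsilon(t+\theta)-b\|^2}{2\theta}\ge0 .$$

Let $Y=\max_{[0,1/2]}\|x-b\|^2$, so that $\|x\|^2\le\frac76Y+7\|b\|^2$ on this interval. We integrate (2.8) and use the lower bound on $\Gamma$ once more. As $t+\theta\le3/4$, this gives

$$\|x(t)-b\|^2+\int_0^t\theta\|\xi\|^2\le\tfrac78Y+\tfrac{25}4\|b\|^2+2\int_0^{1/2}F .$$

Maximizing the first term over $t$ bounds $Y$, and inserting that bound controls the integral:

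$$\max\Big\{Y,\int_0^{1/2}\theta\|\xi\|^2\Big\}\le S:=50\|b\|^2+16\int_0^{1/2}F. \tag{2.9}$$

*Third step: choice of $\delta$.* Since $\phi'$ is nondecreasing, the first summand of $F$ has integral at most

$$\delta\int_0^{1/2}\big(\phi'(t+\delta)-\phi'(t)\big)\,dt\le\delta^2\Delta .$$

For $t\le\delta^2$, the second summand is at most $\Delta$ by (2.6). For $t\ge\delta^2$, its expectation is at most $2R/\theta$, and

$$\int_{\delta^2}^{1/2}\frac{dt}\theta\le\log\frac1\delta+\frac1{2\delta}\le\frac1\delta .$$

Together with $\|b\|^2\le R$, this shows $\mathbb ES\le C(\delta^2D+R/\delta)$.

If $R=0$, then $D=0$ and $\mathbb ES=0$, so the assertions follow from (2.9). Otherwise we choose $\delta=\frac14(R/(R+D))^{1/3}$ and get $\mathbb ES\le CR^{2/3}(R+D)^{1/3}$. Now (2.5) follows from $\bar v(1/2)-g=2x(1/2)$. Since $\theta=\delta$ on $[1/4,1/2]$, dividing (2.9) by $\delta$ gives (2.4). $\square$

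For deterministic noise, put $d=\sqrt R$. Then $D\le2d\|w\|$, so the root mean square error of the flow on $[T/2,T]$ is at most

$$C\,d^{2/3}(d+\|w\|)^{1/3}.$$

On a logarithmic scale, the flow thus retains two thirds of the noise reduction achieved by the variational method.

### 2.2. Optimality of the exponents.

Every finite convex $h$ with $h\ge h(0)=0$ arises from $A=\mathrm{Id}$ and $J=h^*$. In the next example, the noise drives $q$ along a winding groove. The variational error sees only the amplitude of the windings, while the error of the flow sees the lateral velocity.

**Proposition 1.** *For every large $\omega$ there is a deterministic example in $\mathbb R^3$ with $R\le9$ and $D\le3\omega^3$, in which the left-hand sides of (2.4) and (2.5) are at least $c\omega^2$ and $c\omega$, respectively.*

*Proof.* Let $\alpha=1$, $g=0$ and $w=(\omega^3,0,0)$. With $\tau=\omega^{-3}q_1$ and $\psi=\tau+\omega^{-3/2}q_3$, define

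$$h(q)=\omega\big|q_2-\tfrac12\sin\omega\psi\big|+\omega^3\tau^2+q_3^2 .$$

The last two terms equal $\frac12\omega^3\big(\psi^2+(\tau-\omega^{-3/2}q_3)^2\big)$. Hence $h$ is the maximum of two smooth convex functions. Its subgradients are

$$\big(2\tau+\omega^{-3}P,\ a,\ 2q_3+\omega^{-3/2}P\big),\qquad P=-\tfrac12a\omega\cos\omega\psi,$$

where $a/\omega$ is a subgradient of $|\cdot|$ at $q_2-\frac12\sin\omega\psi$.

For the variational method, the error $\varepsilon$ is such a subgradient at $q=sw-\varepsilon$. Then $q_2=-a$, which is compatible with the sign condition on $a$ only if $|a|\le1/2$. It follows that $|P|\le\omega/4$, and then $|\varepsilon_3|\le1/12$ and $|\varepsilon_1|\le9/4$. Since $\varepsilon=0$ for $s=0$, the bounds on $R$ and $D$ follow.

For the flow, we look for a solution with $q_2=\frac12\sin\omega\psi$. This means

$$a=-\tfrac12\omega\dot\psi\cos\omega\psi,\qquad P=\tfrac14\omega^2\dot\psi\cos^2\omega\psi .$$

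The remaining equations are $\dot\tau=1-2\omega^{-3}\tau-\omega^{-6}P$ and $\dot q_3=-2q_3-\omega^{-3/2}P$. They form a smooth system of ordinary differential equations, because they give

$$\dot\psi\,\big(1+\tfrac14(\omega^{-1}+\omega^{-4})\cos^2\omega\psi\big)=1-2\omega^{-3}\tau-2\omega^{-3/2}q_3 .$$

As long as $|\dot\psi|\le2$ and $t\le1/2$, we have $|\tau|\le1$ and $|q_3|\le\sqrt\omega$, and therefore $\dot\psi=1+O(1/\omega)$. For large $\omega$ this estimate thus holds on all of $[0,1/2]$. In particular $|a|\le\omega$, so we have found the solution of (2.1). Averaging $\cos^2\omega\psi$ yields

$$\int_{1/4}^{1/2}a^2\,dt\ge c\omega^2,\qquad |q_3(1/2)|\ge c\,\omega^{-3/2}\int_0^{1/2}P\,dt\ge c\sqrt\omega .$$

It remains to note that $v_2=a$ and $\bar v_3(1/2)=-2q_3(1/2)$. $\square$

The time average in (2.4) cannot be replaced by the value at a prescribed time $t^*\in[1/4,1/2]$. To see this, take $\alpha=1$, $g=0$, $w=(\omega^2,0)$ and

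$$h(q)=\max\big\{2\omega q_2+4(q_1-t^*\omega^2-\omega)_+,\ -2\omega q_2+4(q_1-t^*\omega^2)_+\big\}.$$

The slopes in $q_1$ lie in $[0,4]$, and for fixed $q_1$ the minimizing $q_2$ lies in $[0,1]$. Hence $R\le17$ and $D\le4\omega^2$, and the right-hand side of (2.4) is $O(\omega^{4/3})$. However, $q(t)=tw$ up to time $t^*$, and $v(t^*)$ is the projection of $w$ onto the triangle with vertices $(0,\pm2\omega)$ and $(4,-2\omega)$. Its second component is $-\omega(\omega^2-2)/(\omega^2+1)$, so the squared error at $t^*$ is of order $\omega^2$.

## 3. ERROR ESTIMATES FOR COMPRESSED SENSING

For $w=\sigma\zeta$, the number $D/\sigma^2$ is known as the degrees of freedom of $v_\alpha$. In the case $J=\|\cdot\|_1$, Tibshirani and Taylor [13, Theorem 1] proved that for all $A$, $g$ and $\alpha>0$,

$$D=\sigma^2\,\mathbb E\operatorname{rank}A_I,\qquad I=\{i:\ |(A^Tq_\alpha)_i|=1\}, \tag{3.1}$$

where $A_I$ consists of the columns with indices in $I$. We combine this with a standard union bound over subspaces (cf. [4], and [3] for its use with the $\ell^1$-norm).

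**Lemma 1.** *Let $J=\|\cdot\|_1$, $w=\sigma\zeta$ and $\varrho=\mathbb E\|v_\alpha(g+w)-g\|^2$. Then $\|g\|^2\le2\varrho$ or $D\le16(1+\log2n)\varrho$.*

*Proof.* We may assume $\sigma>0$. The vector $v_\alpha$ lies in the span of $k=\operatorname{rank}A_I$ columns. If $\mathbb Ek<1/2$, then $v_\alpha=0$ with probability at least $1/2$, and so $\|g\|^2\le2\varrho$.

Suppose that $\mathbb Ek\ge1/2$. Let $P_S$ be the orthogonal projection onto the span of the columns indexed by $S$. Since $\mathbb E\exp(\|P_S\zeta\|^2/4)\le2^{|S|/2}$, Jensen's inequality gives

$$\mathbb E\max_S\Big(\tfrac14\|P_S\zeta\|^2-|S|\log2n\Big)\le\log\sum_S(\sqrt2\,n)^{-|S|}\le1 .$$

Let $(v_\alpha',k')$ be computed from an independent copy of the noise. Then $v_\alpha-v_\alpha'$ lies in the range of $P_S$ for a random set $S$ with $|S|\le k+k'$. By the last display and (3.1),

$$\mathbb E\|P_Sw\|^2\le4\sigma^2(1+2\,\mathbb Ek\,\log2n)\le8(1+\log2n)D .$$

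Moreover $D=\mathbb E\langle w,v_\alpha-v'_\alpha\rangle$ and $\mathbb E\|v_\alpha-v'_\alpha\|^2\le2\varrho$. The Cauchy–Schwarz inequality now gives $D^2\le16(1+\log2n)D\varrho$. $\square$

Let $\mathcal R_{\rm mean}$ be defined like $\mathcal R_{\rm iss}$, with $\bar v(T)$ in place of $v(UT)$.

**Theorem 2.** *Let $A$, $g$ and $\sigma>0$ be arbitrary.*

*(a) For $J=\|\cdot\|_1$ and $n\ge2$,*

$$\mathcal R_{\rm iss}\le C(\log n)^{2/3}\mathcal R_{\rm var},\qquad \mathcal R_{\rm mean}\le C(\log n)^{1/3}\mathcal R_{\rm var}.$$

*(b) For every $J$ as in Section 2,*

$$\mathcal R_{\rm iss}\le Cm^{1/3}(\mathcal R_{\rm var}+\sigma^2),\qquad \mathcal R_{\rm mean}\le Cm^{1/6}(\mathcal R_{\rm var}+\sigma^2).$$

*Proof.* Fix $\alpha$, and let $R_\alpha$ be the supremum over $s$ in the definition of $\mathcal R_{\rm var}$. Theorem 1 applies to each $w=s\sigma\zeta$ with $R\le R_\alpha$ and with the same $T=1/(2\alpha)$.

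In case (a) we have $v(0)=0$. If $\|g\|^2\le2R_\alpha$, the choice $T=0$ therefore has risk at most $2R_\alpha$. Otherwise Lemma 1 gives $D\le CR_\alpha\log n$ at every noise level, and we insert this into (2.4) and (2.5).

In case (b) we insert $D=\mathbb E\langle w,v_\alpha-g\rangle\le\sigma\sqrt{mR_\alpha}\le\sqrt m\,(R_\alpha+\sigma^2)$ instead. Taking the infimum over $\alpha$ finishes the proof. $\square$

## 4. FURTHER ANALYSIS: LOWER BOUNDS

We now show that both bounds on $\mathcal R_{\rm iss}$ are sharp. In our examples the whole trajectory stays away from $g$, so even a stopping rule that knows $g$ does not help.

**Theorem 3.** *Let $\sigma>0$.*

*(a) For every large $n$ there are a matrix $A\in\mathbb R^{m\times n}$ with $m<n$ and normalized columns, and a 5-sparse $\hat u$, with the following properties. For $J=\|\cdot\|_1$ we have $\mathcal R_{\rm var}\le C\sigma^2$. For $w=\sigma\zeta$, with probability at least $1/2$,*

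$$\|v(t)-g\|^2\ge c\,(\log n)^{2/3}\sigma^2\qquad\text{for all }t\ge0 .$$

*(b) For every large $m$ there are a norm $J$ on $\mathbb R^m$ and a vector $g$ such that, with $A=\mathrm{Id}$, the same two bounds hold with $m^{1/3}$ in place of $(\log n)^{2/3}$.*

By homogeneity we may take $\sigma=1$. The groove will now be a zigzag. Since Gaussian noise is small in every fixed direction, we let a norm of many noise coordinates drive $q$ along it.

### 4.1. Construction.

Let $N$ be large. In case (a) let $\mathcal C=\{\pm e_1,\dots,\pm e_N\}$, and in case (b) let $\mathcal C$ be the unit sphere of $\mathbb R^N$. We write points of $\mathbb R^{N+3}$ as $(x,y,z,r)$ with $y\in\mathbb R^N$, and use these letters as subscripts for components. Put

$$\tau(y)=\max_{\nu\in\mathcal C}\langle\nu,y\rangle,\qquad L=\mathbb E\,\tau(\zeta_y).$$

By the Gaussian Poincaré inequality, $\tau(\zeta_y)$ has variance at most one. We set $V=\lfloor L^{2/3}\rfloor$ in case (a), where $L\sim\sqrt{2\log N}$. We set $V=\lfloor L^{1/3}\rfloor$ in case (b), where $L\sim\sqrt N$.

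For $l=1,\dots,V$ let $\mu_l=lV^2/L$ and $b_l=Vl^2/2$, and define the convex function

$$\Phi(x,y)=\max_{l,\ \nu\in\mathcal C}\big\{(-1)^lVx+\mu_l\langle\nu,y\rangle-b_l\big\}. \tag{4.1}$$

With $\rho=V\tau(y)/L$ we have $\mu_l\tau(y)-b_l=\frac V2(\rho^2-(\rho-l)^2)$. Let $d_0$ and $d_1$ be the distances from $\rho$ to the even and to the odd numbers in $\{1,\dots,V\}$. Up to a term depending only on $y$, $\Phi$ then equals $V|x-\gamma(y)|$ with $\gamma=(d_0^2-d_1^2)/4$. Since $|d_0-d_1|\le1$ and $d_0,d_1\le2+(\rho-V)_+$, we have

$$|\gamma(y)|\le1+(\tau(y)-L)_+ . \tag{4.2}$$

For $\eta>0$ define

$$\tilde a_{l,\nu}=\frac{\big(\eta(-1)^lV,\ \eta\mu_l\nu,\ 1\big)}{1+\eta b_l},\qquad \kappa_l=\frac2{1+\|\tilde a_{l,\nu}\|^2},$$

where $\kappa_l$ does not depend on $\nu$. The *atoms* and the exact data are

$$a_{l,\nu}=(\kappa_l\tilde a_{l,\nu},\,1-\kappa_l),\qquad a_0=(0,0,0,1),\qquad g=(0,0,1/\eta,\Omega). \tag{4.3}$$

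All atoms are unit vectors, and they span $\mathbb R^{N+3}$. For any $\nu$, the vector $g$ is a combination of the five atoms $a_0$, $a_{1,\pm\nu}$ and $a_{2,\pm\nu}$.

In case (a) the atoms are the columns of $A$. In case (b), $J$ is the norm whose unit ball is the convex hull of the signed atoms $\pm a$. In both cases $h$ is the indicator function of the bounded set

$$K=\{q:\ |\langle a,q\rangle|\le1\text{ for all atoms }a\}.$$

We call a signed atom *tight* at $q$ if its inner product with $q$ equals one. Then $\partial h(q)$ is the convex cone generated by the tight signed atoms.

The parameters are chosen in the following order. Given $N$, fix $M$ with $\mathbb E[\|\zeta\|^2;\|\zeta\|>M]\le1$. Then take $\eta$ sufficiently small, in particular so that $\eta V\le1$ and $|1-\kappa_l|\le1/2$ for all $l$. Finally take $\Omega$ sufficiently large. Note that $K$ does not depend on $\Omega$.

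### 4.2. The variational method.

**Lemma 2.** *In case (a), for large $N$, the projection of $\zeta_y$ onto the $\ell^1$-ball of radius $2L$ has expected squared norm at most $32$.*

*Proof.* Let $\zeta_1,\dots,\zeta_N$ be the entries of $\zeta_y$. Choose $\vartheta$ so that $Z=\sum_j(|\zeta_j|-\vartheta)_+$ has mean $4L$. At the threshold $\sqrt{\log N}$ this mean would be $N^{1/2-o(1)}$, so $\vartheta\ge\sqrt{\log N}\ge L/2$. For the standard Gaussian density $\varphi$,

$$\vartheta\int_\vartheta^\infty(s-\vartheta)^2\varphi(s)\,ds\le\int_\vartheta^\infty(s-\vartheta)^2s\,\varphi(s)\,ds=2\int_\vartheta^\infty(s-\vartheta)\varphi(s)\,ds .$$

Thus $Q=\sum_j(|\zeta_j|-\vartheta)_+^2$ satisfies $\operatorname{Var}Z\le\mathbb EQ\le16$.

If $Z\ge2L$, the projection is soft thresholding at a level of at least $\vartheta$, and its squared norm is at most $Q$. By Chebyshev's inequality, the event $Z<2L$ has probability at most $4/L^2$. On that event the squared norm is at most $4L^2$. $\square$

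**Lemma 3.** *In both cases, $\mathcal R_{\rm var}\le C$.*

*Proof.* Take $\alpha=1$ and $w=s\zeta$, and assume first that $\|\zeta\|\le M$. We construct the solution of (2.3). For $\theta\in[0,2]$ let $(x,y)$ minimize

$$\theta\,\Phi(x,y)+\tfrac12\|(x,y)-(w_x,w_y)\|^2. \tag{4.4}$$

This point is continuous in $\theta$ and bounded independently of $\eta$. For small $\eta$, the intermediate value theorem therefore provides $\theta\in[0,2]$ with

$$\theta=1+\eta(w_z-z),\qquad\text{where } z=1-\eta\Phi(x,y).$$

Put $q=(x,y,z,1)$. For small $\eta$, the numbers $\langle\tilde a_{l,\nu},(x,y,z)\rangle$ lie in $[0,1]$, and they equal one exactly for the maximizers in (4.1). Hence $q\in K$, and both $a_0$ and the maximizing atoms $a_{l,\nu}$ are tight.

The optimality condition for (4.4) and the identity $f_z-z=\theta/\eta$ show that the $(x,y,z)$-part of $f-q$ is a nonnegative combination of maximizing vectors $\tilde a_{l,\nu}$. The sum of the coefficients is bounded independently of $\Omega$. For large $\Omega$, the last component $\Omega+w_r-1$ is then matched by adding a positive multiple of $a_0$. Thus $f-q\in\partial h(q)$, so $q$ solves (2.3) and the error is $\varepsilon=w-q$.

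For small $\eta$ we have $|\varepsilon_z|\le|\zeta_z|+2$ and $|\varepsilon_r|\le|\zeta_r|+1$. By (4.4), $\varepsilon_y\in\lambda\,\partial\tau(y)$ for some $0\le\lambda\le2V^3/L$. Therefore $y$ minimizes $\lambda\tau(y)+\frac12\|y-w_y\|^2$. It follows that $\tau(y)\le\tau(\zeta_y)$ and that $\varepsilon_y$ is the projection of $s\zeta_y$ onto $\lambda\operatorname{conv}\mathcal C$.

In case (b) this gives $\|\varepsilon_y\|\le2$. In case (a) we have $\lambda\le2L$. The norm of the projection is nondecreasing in $s$, because the projection minimizes $\frac1{2s}\|\cdot\|^2-\langle\cdot,\zeta_y\rangle$ over the ball. It is also nondecreasing in $\lambda$, by the soft thresholding formula. Hence $\|\varepsilon_y\|$ is dominated by the norm of the projection in Lemma 2.

Finally, (4.4) shows that $x$ lies between $w_x$ and $\gamma(y)$. By (4.2),

$$|\varepsilon_x|\le|\zeta_x|+1+(\tau(\zeta_y)-L)_+ .$$

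All four bounds have second moments at most $C$.

If $\|\zeta\|>M$, nonexpansiveness and the case $w=0$ give $\|\varepsilon\|\le C+\|\zeta\|$. By the choice of $M$, this event contributes at most $C$. $\square$

### 4.3. The inverse scale space flow.

**Lemma 4.** *If $\tau(w_y)\ge3L/4$ and $|w_x|\le V/8$, then $\|v(t)-g\|\ge V/8$ for all $t\ge0$.*

*Proof.* Write $q(t)=(x,y,z,r)$, and choose $\nu^*\in\mathcal C$ with $\langle\nu^*,w_y\rangle=\tau(w_y)$. We first claim that

$$\langle\nu^*-\nu,y(t)\rangle\ge0\qquad\text{for all }\nu\in\mathcal C,\ t\ge0. \tag{4.5}$$

Let $o=\nu^*-\nu\ne0$. The reflection of the $y$-space in $o^\perp$ preserves $\mathcal C$, hence also $K$. Testing the normal vector $v$ against the reflected point gives $\langle v_y,o\rangle\langle y,o\rangle\ge0$. Whenever $\langle y,o\rangle<0$, we therefore have $\langle\dot y,o\rangle=\langle w_y-v_y,o\rangle\ge0$. Since $y(0)=0$, this proves (4.5).

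Now suppose that $\|v-g\|<V/8$ at some time $t$. From $\dot q=w-(v-g)$ and $V\le L$ we get

$$|\dot x|\le V/4,\qquad \langle\nu^*,\dot y\rangle>L/2. \tag{4.6}$$

Write $v$ as a combination of tight signed atoms with positive coefficients, and call these atoms *used*. The coefficients sum to $\langle q,v\rangle$. Every tight signed atom has nonpositive inner product with $\dot q$. Also $\langle v,\dot q\rangle=0$, because $v$ is the projection of $f$ onto a cone. Hence every used atom is orthogonal to $\dot q$.

If neither of $\pm a_0$ were used, we would have

$$\Omega-V\le v_r\le\tfrac12\langle q,v\rangle\le\tfrac12\Big(\Omega+(1/\eta+V)\max_{q'\in K}\|q'\|\Big),$$

which is false for large $\Omega$. Therefore $\dot r=0$.

Next let $\chi a_{l,\nu}$ be used, where $\chi=\pm1$. Tightness forces $\langle\chi\nu,y\rangle=\tau(y)=\langle\nu^*,y\rangle$, so (4.5) implies $\langle\nu^*-\chi\nu,\dot y\rangle\ge0$. The signed atom $\chi a_{l,\chi\nu^*}$ is tight as well, which gives the reverse inequality. Orthogonality of $a_{l,\nu}$ and $\dot q$ thus reads

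$$\dot z/\eta+(-1)^lV\dot x+\chi\mu_l\langle\nu^*,\dot y\rangle=0. \tag{4.7}$$

The numbers $\chi\mu_l$ for distinct pairs $(l,\chi)$ differ by at least $V^2/L$. If two distinct pairs were used, subtracting their equations (4.7) and using (4.6) would give

$$\frac{V^2}2<\frac{V^2}L\langle\nu^*,\dot y\rangle\le2V|\dot x|\le\frac{V^2}2 .$$

So at most one pair is used, and (4.3) yields $|v_x|=\eta V|v_z|$. Since $v_z\ge1/\eta-V/8\ge1/(2\eta)$, we obtain $|v_x-g_x|\ge V/2$. This contradicts $\|v-g\|<V/8$. $\square$

*Proof of Theorem 3.* For $w=\zeta$, the hypotheses of Lemma 4 hold with probability tending to one as $N\to\infty$, by Chebyshev's inequality. In case (a) take $N=\lfloor n/\log n\rfloor$. There are $2NV+1\le n$ atoms, and we repeat $a_0$ to obtain exactly $n$ columns, which does not change $K$. Then $V^2\ge c(\log n)^{2/3}$. In case (b) take $N=m-3$, so that $V^2\ge cm^{1/3}$. Lemmas 3 and 4 give the assertions. $\square$

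### 4.4. The opposite comparison.

The possible gain from the flow is much larger than the possible loss.

**Proposition 2.** *For every large $n$ there are a matrix $A\in\mathbb R^{n\times n}$ with normalized columns and a 1-sparse $\hat u$ such that, for $J=\|\cdot\|_1$, we have $\mathcal R_{\rm iss}\le2\sigma^2$ and $\mathcal R_{\rm var}\ge cn\sigma^2$.*

*Proof.* Let $\sigma=1$ and $g=\Omega e_1$. The columns are $e_1$ and $e_1\cos\vartheta+e_j\sin\vartheta$ for $j\ge2$, where $\beta=\tan(\vartheta/2)=1/(3\sqrt n)$. The set $K=\{q:\|A^Tq\|_\infty\le1\}$ contains every $q$ with $0\le q_1\le1$ and $|q_j|\le\beta$ for $j\ge2$. Conversely, $q\in K$ and $q_1=1$ imply $q_j\le\beta$ for $j\geq2$.

Let $\Omega\ge3/T$ and $t\in[T/2,T]$. If $\|w\|<\beta/T$, then $q(t)=(1,tw_2,\dots,tw_n)$ and $v(t)-g=w_1e_1$. Otherwise (2.2) with $\tilde q=e_1$ and $\tilde v=g$ gives

$$\|v(t)-g\|\le2\|w\|+2/T\le(2+2/\beta)\|w\| .$$

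The contribution of this second event to the risk tends to zero with $T$, uniformly in $s$ and $\Omega\ge 3/T$. Fixing a small $T$ gives $\mathcal R_{\rm iss}\le2$.

Now let $\alpha$ be arbitrary, $w=\zeta$ and $\varepsilon=v_\alpha-g$. Suppose that $\|w\|\le2\sqrt n$ and $\|\varepsilon\|\le\sqrt n$. For large $\Omega$, the first entry of $u_\alpha=\Omega e_1+A^{-1}\varepsilon$ is positive, so $(q_\alpha)_1=1$. From $\alpha q_\alpha=w-\varepsilon$ we get $\alpha\le3\sqrt n$, and then $\varepsilon_j\ge w_j-1$ for $j\ge2$. Hence

$$\|\varepsilon\|^2\ge\#\{j\ge2:\ w_j\ge2\}.$$

This inequality is trivial if $\|\varepsilon\|>\sqrt n$, so it holds whenever $\|w\|\le2\sqrt n$. The law of large numbers gives $\mathcal R_{\rm var}\ge cn$. $\square$

## 5. CONCLUSIONS & OUTLOOK

For the risks (1.4), the aISS method loses at most a factor of order $(\log n)^{2/3}$ against $\ell^1$-regularization. This loss occurs for some matrices, while for others the method gains a factor of order $n$. For general convex functionals with variational risk at least of order $\sigma^2$, the worst loss is of order $m^{1/3}$.

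Our upper bounds use the supremum over smaller noise levels, and they require a randomized stopping time or the mean path. They do not cover data-driven rules such as the discrepancy principle, or errors measured in $u$. The exponent for the mean path is optimal in Theorem 1, but we have not shown that the resulting factor $(\log n)^{1/3}$ is attained by the $\ell^1$-norm.
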